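\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\CZ}{\operatorname{CZ}}
\newcommand{\CX}{\operatorname{CX}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Act}{\operatorname{Act}}
\newcommand{\sP}{\mathsf{P}}

\title{Entanglement Distribution Through a One-Qubit Quantum Switch:
Latency Limits, Noise Limits and Achievability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum switch distributes a graph state to $n$ users from Bell pairs that appear at random times. If each link is used once, the switch must store as many qubits as the cut-rank between the served and unserved users. Under random arrivals, this is $\Omega(n)$ qubits for every bounded-degree graph without isolated vertices. We ask what is needed when links can be reused and each user has a few qubits. We assume independent unit-rate Poisson links, noiseless memories and gates, and instantaneous processing and classical communication.

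We show that one persistent switch qubit is enough. With three qubits per user and noiseless Bell pairs, it distributes every graph state of maximum degree $d$ in expected time $O(\min\{d\log n,n\})$. For bounded degree, this is the order of the time needed for every link to succeed once. With two qubits per user, the time is $O(d\log^2 n)$. Among stabilizer protocols with constant memories, the first bound is worst-case optimal for $d\le n^{1-\Omega(1)}$ and for unrestricted graphs. We then show that noise makes memory necessary. Suppose that each Bell pair is depolarized with probability $\epsilon$, and that a stabilizer protocol with $q$ switch qubits and $k$ qubits per user gives every stabilizer generator an expectation of at least $2/3$ in expected time $T$. For every target without isolated vertices, we prove that $\log(T+2)\,(q+k+\log(T+2))=\Omega(\epsilon\log n)$. For bounded degree and constant $q\ge1$, $k\ge2$, the largest noise compatible with polylogarithmic time is therefore $1/\log n$, up to a factor $O((\log\log n)^2)$. Finally, for bounded degree and any fixed $\delta>0$, we show that $n^\delta$ switch qubits and three qubits per user tolerate a small constant noise in time $O(\log^3n)$.
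\end{abstract}

\section{Introduction}
Graph states are the standard multipartite resource for measurement-based computation and for many network protocols \cite{hein,oneway}. A quantum switch supplies them to remote users. It establishes a Bell pair with each user and joins these pairs by local operations \cite{vardoyan,avis}. Since the links succeed at different times, the switch has to store entanglement, and quantum memory is scarce.

Several works have reduced this storage. The Factory protocol \cite{avis} keeps all Bell pairs until the last one arrives. Piecemaker \cite{piecemaker} keeps a vertex cover of a locally equivalent graph. Hu \emph{et al.}~\cite{hu} found the exact requirement when each user receives one Bell pair: it is the cut-rank of the set of served users. This gives large savings for favorable arrival orders. However, actual arrival orders are random, and then even a path needs $\Omega(n)$ qubits. The switch can wait for a favorable order, but accepting the users in a prescribed order takes expected time $n$ instead of about $\ln n$. It is therefore natural to ask whether a switch can be both small and fast.

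Our approach is inspired by routing on sparse networks. Bravyi \emph{et al.}~\cite{bravyi} showed that Bell pairs placed along an expander can be converted, by local operations, into many Bell pairs between parties chosen afterwards. Related constructions appear in \cite{nested}, and sparse architectures simulate general circuits with polylogarithmic overhead \cite{beals}. These works start from a prescribed network or resource state, and preparing a prescribed state is exactly our problem. We observe that a one-qubit switch can quickly prepare a \emph{random} expander, by entangling whichever two users arrive consecutively. The routes are chosen after the arrivals have been seen.

These routes have length $\Theta(\log n)$, so they accumulate noise. One might hope to remove the noise by purification or error correction. Our main converse shows that no stabilizer protocol with constant memories can do so quickly. Any such protocol would give a description of the random arrival sequence that is shorter than its entropy.

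This paper makes the following contributions.
\begin{itemize}
\item We prove two limits for stabilizer protocols. The first bounds the worst-case latency over a family of graphs (Theorem~\ref{thm:latency}). The second relates latency, memory and link noise for every graph without isolated vertices (Theorem~\ref{thm:noise}). Both allow arbitrary adaptive strategies and advance knowledge of all arrivals.
\item We give an online protocol with one switch qubit and three qubits per user (Theorem~\ref{thm:main}). For bounded degree, it has latency $O(\log n)$ and tolerates noise of order $1/\log n$. With noiseless links, it also runs any depth-$D$ circuit on the users' data in time $O(D\log n)$. For graph states, two qubits per user give latency $O(d\log^2n)$.
\item We show that, for bounded degree, $n^\delta$ switch qubits and three qubits per user achieve polylogarithmic latency at a constant noise level proportional to $\delta$ (Theorem~\ref{thm:constant}).
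\end{itemize}

\emph{Notation:} Logarithms have base two, and $[N]=\{1,\dots,N\}$. We identify the single-qubit Pauli operators modulo phases with $\sP=\mathbb F_2^2$. The symplectic form $\omega(P,P')$ is $0$ if $P$ and $P'$ commute and $1$ otherwise. The restriction of $P$ to a set $R$ of qubits is $P|_R$.

\section{Problem Formulation}
\subsection{Quantum Network Model}
A switch is linked to the users $V=[n]$, where $n\ge2$. The target is the graph state $\ket G=\prod_{\{u,v\}\in E}\CZ_{uv}\ket+^{\otimes n}$ of a known graph $G=(V,E)$. Its stabilizer generators are $K_v=X_v\prod_{u:\{u,v\}\in E}Z_u$. Two stages are interleaved.

\paragraph{Stage I: Bell-link generation.}
The links succeed at the points of independent Poisson processes of rate one, as in \cite{vardoyan}. This is the limit of the round model of \cite{hu} for a small success probability. We call each success an \emph{arrival}. The users $v_1,v_2,\dots$ of the successive arrivals are independent and uniform on $V$. A user accepts an arrival only into an empty qubit, and it may accept any number of arrivals over time. Independently with probability $\epsilon$, a pair is \emph{depolarized}, which means that $\ket{\Phi^+}$ is replaced by $I/4$. The parties are not told when this happens.

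\paragraph{Stage II: Local processing.}
The switch keeps at most $q\ge1$ persistent qubits between arrivals. As in \cite{hu}, an incoming Bell half that is processed at once is not counted. Each user has $k$ qubits in total, including the one that receives a pair. Thus, a node with one communication qubit and one memory qubit has $k=2$. All qubits start in $\ket0$. Memories and local operations are noiseless, and local operations and classical communication take no time. A \emph{stabilizer protocol} uses Clifford gates, Pauli measurements and resets, chosen adaptively and possibly at random. When it halts, each user outputs one qubit.

\begin{definition}
The \emph{latency} of a protocol is its expected halting time. Its \emph{quality} is $\min_v\Tr(\rho K_v)$, where $\rho$ is the average output state. It is \emph{exact} if $\rho=\ket G\!\bra G$, which is the same as quality one.
\end{definition}

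If $G$ has an edge, a fully separable state has quality at most $1/2$ \cite{toth}. Quality $2/3$ is therefore a weak requirement.

\subsection{Existing Protocols}
The protocols of \cite{avis,piecemaker,hu} use the first arrival of every user. Their latency is $\sum_{i\le n}1/i=\Theta(\log n)$. If $G$ has no isolated vertices, no exact protocol is faster, since every user needs at least one pair.

By \cite{hu}, a protocol of this kind that is exact on noiseless links must store $\operatorname{rank}_{\mathbb F_2}\Gamma[A,V\setminus A]$ qubits after serving the set $A$, where $\Gamma$ is the adjacency matrix. A bounded-degree graph without isolated vertices has an induced matching with $\Omega(n)$ edges. The first $\lfloor n/2\rfloor$ users split at least half of these edges on average, and the split edges form an identity submatrix. Hence the expected peak memory is $\Omega(n)$.

\section{Limits on Latency and Noise}
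\subsection{Patterns and Webs}
We first describe a run of a stabilizer protocol by linear algebra. The \emph{stabilizer space} of an $\ell$-qubit stabilizer state is its stabilizer group modulo signs. It is an $\ell$-dimensional subspace of $\sP^\ell$ on which $\omega$ vanishes, and no larger subspace has this property. For ordered qubits, it has \emph{width} at most $w$ if the state has Schmidt rank at most $2^w$ between every prefix and the remaining qubits.

Suppose that qubit $i$ is measured in the basis $p\in\sP\setminus\{0\}$ and removed. The new stabilizer space consists of the restrictions of those elements $P$ with $P_i\in\{0,p\}$. This operation does not increase the width.

\begin{lemma}\label{lem:count}
For $w\ge1$, at most $2^{8w\ell}$ stabilizer spaces on $\ell$ ordered qubits have width at most $w$.
\end{lemma}
The proof is in Appendix~\ref{app:count}.

\begin{definition}
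Fix $v_1,\dots,v_N$ and $S\subseteq[N]$, and let $S_v=\{i\in S:v_i=v\}$. A \emph{pattern} on $S$ consists of a stabilizer space $L_0\subseteq\sP^S$ of width at most $q$ and, for each user $v$, a stabilizer space $L_v\subseteq\sP^{S_v}\oplus\sP$ of width at most $k$. Arrivals are ordered by time, and the extra coordinate of $L_v$ comes last. An element $P\in L_0$ \emph{carries} $g\in\sP^V$ if $(P|_{S_v},g_v)\in L_v$ for all $v$. It is a \emph{web} if it carries an element of the stabilizer space $L_G$ of $\ket G$.
\end{definition}

The webs form a subspace. They are an algebraic version of the Pauli webs of \cite{webs}. If $P$ carries $g$ and $P'$ carries $g'$, then
\begin{align}
\omega(P|_{S_v},P'|_{S_v})=\omega(g_v,g'_v)\quad\text{for every }v. \label{eq:conserve}
\end{align}

Fix all arrival times and the random choices of a stabilizer protocol. We may assume that every qubit that is declined, reset or left over is measured in the $Z$ basis. This includes the halves of any of the first $N$ pairs that arrive after the protocol halts. A \emph{branch} is a complete list of outcomes for which the protocol halts before arrival $N+1$. Let $B\subseteq[N]$ be the set of depolarized pairs.

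\begin{lemma}\label{lem:branch}
Each branch has a pattern on $[N]$ with the following property. If the output, conditioned on the branch and on $B$, gives a Pauli operator $g$ a nonzero expectation, then some $P\in L_0$ with $P|_B=0$ carries $g$.
\end{lemma}

\begin{proof}
On a branch, each party applies a fixed sequence of Clifford gates and Pauli projections. The resulting operator on the first $N$ pairs is proportional to $\bra\alpha\otimes\bigotimes_vM_v$. Here $\ket\alpha$ is a stabilizer state on the switch halves, and $M_v$ maps the halves of user $v$ to its output. The vector $\sum_x\ket x\otimes M_v\ket x$ is proportional to a stabilizer state. Let $L_0$ and $L_v$ be the stabilizer spaces of these states. Between arrivals, the operators factor through $q$ and $k$ qubits, respectively. This gives the width bounds.

Given $B$, the input is $4^{-N}\sum_{P|_B=0}P\otimes P^T$. The expectation of $g$ is therefore proportional to
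\begin{align*}
\sum_{P|_B=0}\bra\alpha P\ket\alpha\prod_v\Tr\big(g_vM_v(P|_{S_v})^TM_v^\dagger\big).
\end{align*}
A term is nonzero only if $P\in L_0$ and $(P|_{S_v},g_v)\in L_v$ for all $v$.
\end{proof}

We also need to bound the number of arrivals. Suppose that the latency is at most $T$. We apply Markov's inequality to the halting time and to the number of arrivals in $[0,aT]$. For every $a>0$,
\begin{align}
N\ge a^2nT\quad\Longrightarrow\quad\Pr[\text{the protocol halts before arrival }N+1]\ge1-2/a. \label{eq:markov}
\end{align}
This holds even if the protocol knows all arrival times in advance, and so do the two theorems below.

\subsection{Latency Limit for Noiseless Links}
The first limit is a counting argument of the kind used for Clifford circuits \cite{jiang}.

\begin{theorem}\label{thm:latency}
Let $\epsilon=0$ and $1\le d<n$. Suppose that every graph on $V$ of maximum degree at most $d$ has an exact stabilizer protocol with memories $q,k$ and latency at most $T$. Then
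\begin{align*}
T=\Omega\left(\frac{d\log(2n/d)}{q+k}\right).
\end{align*}
\end{theorem}

\begin{proof}
A graph with an edge needs a specified link to succeed, so $T\ge1$. Let $N=\lceil16nT\rceil$. Summing \eqref{eq:conserve} over $v$ shows that $\omega$ vanishes on the subspace of operators carried in a given pattern. If a branch outputs $\ket G$, this subspace contains $L_G$ by Lemma~\ref{lem:branch}, so it equals $L_G$. Thus, the sequence $v_1,\dots,v_N$ and the pattern determine $G$.

By Lemma~\ref{lem:count}, each sequence can produce at most $2^{8qN+8k(N+n)}$ graphs. By \eqref{eq:markov}, each graph is produced by at least half of the sequences. The number of graphs is therefore $2^{O((q+k)nT)}$.

Now take $d+1$ disjoint groups of $s=\lfloor n/(d+1)\rfloor$ users, and place a partial matching between every two groups. Each matching can be chosen in at least $\max\{s!,2^s\}$ ways. This gives $2^{\Omega(nd\log(2n/d))}$ graphs of maximum degree at most $d$, and the theorem follows.
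\end{proof}

\subsection{Latency and Memory Limit for Noisy Links}

\begin{theorem}\label{thm:noise}
There is an absolute constant $c>0$ with the following property. Let $G$ be any graph without isolated vertices. Every stabilizer protocol for $G$ with memories $q,k$, latency $T$ and quality at least $2/3$ satisfies
\begin{align}
\log(T+2)\,\big(q+k+\log(T+2)\big)\ge c\,\epsilon\log n. \label{eq:noise}
\end{align}
\end{theorem}

The proof has three steps. We first show that the webs can take independent values on only a small fraction of the arrivals in a pattern. We deduce that a few random erasures destroy almost all anticommutation between webs. We finally show that the protocol cannot locate the depolarized pairs well enough to avoid them.

Call $R$ \emph{free} in a subspace $W\subseteq\sP^S$ if the restriction $W\to\sP^R$ is onto. Subsets of free sets are free. For $N\ge n$, define
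\begin{align*}
\ell_0=\lceil n/100\rceil,\qquad \ell_j=2^j\ell_0,\qquad J=\lceil\log(N/\ell_0)\rceil,\qquad \lambda=\frac{C(q+k+J)}{\log n},
\end{align*}
where $C$ is a large absolute constant. Call $v_1,\dots,v_N$ \emph{typical} if the following holds for all $1\le j\le J$: for every pattern on at most $\ell_j$ arrivals, every set that is free in its space of webs has size at most $\lambda\ell_j$.

\begin{lemma}\label{lem:typical}
For every $G$, the sequence $v_1,\dots,v_N$ is typical with probability at least $1-2^{-\ell_0}$.
\end{lemma}

\begin{proof}
Fix $\ell=\ell_j$ and $t=\lfloor\lambda\ell\rfloor+1$. Suppose that a sequence admits a pattern on $S$, with $|S|\le\ell$, and a free set $R\subseteq S$ of size $t$. Record the following data.
\begin{enumerate}
\item The sets $S$ and $R$.
\item For each user, a list of marks that says, in time order, which of its arrivals in $S$ belong to $R$. The positions of the marked arrivals in $[N]$ are not recorded.
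\item The spaces $L_0$ and $L_v$, with their coordinates in time order.
\item The users $v_i$ for $i\notin R$.
\end{enumerate}
The first three items have at most $\binom{N+\ell}{\ell}2^\ell$, $3^{\ell+n}$ and $2^{8q\ell+8k(\ell+n)}$ values, respectively. Since $n\le100\ell$ and $N\le2^J\ell$, there are at most $2^{C'(q+k+J)\ell}n^{N-t}$ records, for an absolute constant $C'$.

We claim that the record determines the sequence. By time order, it identifies the unmarked arrival coordinates of the spaces $L_v$ with the elements of $S\setminus R$. Let $R'$ be the set of the $t$ marked coordinates. It remains to find the bijection $\sigma:R\to R'$ that matches the two halves of each pair.

The record determines the space $\Lambda$ of all $(x,y)\in\sP^R\oplus\sP^{R'}$ for which there are $z\in\sP^{S\setminus R}$ and $g\in L_G$ with
\begin{align*}
(z,x)\in L_0,\qquad (z,y,g)\in\bigoplus_vL_v.
\end{align*}
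For two such elements, we have
\begin{align*}
\omega(x,x')=\omega(z,z')=\omega(y,y')+\omega(g,g')=\omega(y,y').
\end{align*}
Hence $\omega$ vanishes on $\Lambda$, and $\dim\Lambda\le2t$. Since $R$ is free, $\Lambda$ contains $(x,\sigma x)$ for every $x\in\sP^R$, where $\sigma$ relabels the coordinates. These elements already form a space of dimension $2t$. Therefore $\Lambda=\{(x,\sigma x)\}$, which determines $\sigma$ and hence $v_i$ for all $i\in R$.

The probability of these sequences is thus at most $2^{C'(q+k+J)\ell}n^{-t}$. For $C=C'+1$, this is at most $2^{-\ell}$. We finish by summing over $j\ge1$.
\end{proof}

Now fix a pattern on $[N]$. For $B\subseteq[N]$, let $W_B$ be the space of webs that vanish on $B$. Call an arrival $i$ \emph{active} if $\{i\}$ is free in $W_B$. Equivalently, two webs in $W_B$ anticommute at $i$. The set $\Act(B)$ of active arrivals is disjoint from $B$, and it shrinks as $B$ grows.

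\begin{lemma}\label{lem:decay}
Fix a typical sequence and any pattern on $[N]$. If $B'$ contains each arrival independently with probability $x>0$, then
\begin{align*}
\Pr\big[|\Act(B')|>\ell_0\big]\le2\lambda J/x.
\end{align*}
\end{lemma}

\begin{proof}
We first show that, for every $B$ and $1\le j\le J$,
\begin{align}
|\Act(B)|\le\ell_j\quad\Longrightarrow\quad\text{every set free in }W_B\text{ has size at most }\lambda\ell_j. \label{eq:free}
\end{align}
Let $S=\Act(B)$. For each $i\notin S$, choose $p_i\ne0$ such that $P_i\in\{0,p_i\}$ for all $P\in W_B$. Measure coordinate $i$ in the basis $p_i$, both in $L_0$ and in $L_{v_i}$. This gives a pattern on $S$ whose webs include $P|_S$ for every $P\in W_B$. A set that is free in $W_B$ lies in $S$ and is free for the new pattern. Typicality now gives \eqref{eq:free}.

Next, erase each arrival at an independent exponential time of rate one. Let $B_s$ be the set erased by time $s$. Stage $j$ is the time interval during which $\ell_{j-1}<|\Act(B_s)|\le\ell_j$. Call an erasure a \emph{hit} if the erased arrival was active just before it. During stage $j$, hits occur at rate at least $\ell_{j-1}$.

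Let $s_0$ be the start of stage $j$, and let $i_1,\dots,i_r$ be its hits in order. Since $i_a$ was active when it was erased, $W_{B_{s_0}}$ contains webs that vanish at $i_1,\dots,i_{a-1}$ and take any prescribed value at $i_a$. We can therefore prescribe the values at $i_1,\dots,i_r$ one after another. Hence the hits form a free set in $W_{B_{s_0}}$, and $r\le\lambda\ell_j$ by \eqref{eq:free}.

The expected length of stage $j$ is thus at most $\lambda\ell_j/\ell_{j-1}=2\lambda$. Since $\ell_J\ge N$, the expected time until $|\Act(B_s)|\le\ell_0$ is at most $2\lambda J$. Markov's inequality gives the stated bound for $B_x$. Since $1-e^{-x}\le x$, we can couple $B'$ to contain $B_x$, and the bound holds for $B'$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We may assume that $\epsilon>0$ and, by taking $c$ small, that $n\ge500$. Let $N=\lceil400n(T+2)\rceil$, so that $J=O(\log(T+2))$.

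Fix the arrival times, the random choices and a branch $\tau$. Since $I/4\succeq\frac14\ket{\Phi^+}\!\bra{\Phi^+}$, we have
\begin{align*}
\Pr[\tau\mid B=B_0\cup\{i\}]\ge\tfrac14\Pr[\tau\mid B=B_0]\qquad\text{for }i\notin B_0.
\end{align*}
Condition on $\tau$ and on the status of all pairs other than $i$. By Bayes' rule, pair $i$ is depolarized with probability at least
\begin{align*}
\frac{\epsilon/4}{\epsilon/4+1-\epsilon}\ge\frac\epsilon4.
\end{align*}
This is the finite-energy property of percolation theory. By revealing the pairs one at a time, we can couple $B$, given $\tau$, to contain a set $B'$ with independent inclusion probability $\epsilon/4$. For a typical sequence, Lemma~\ref{lem:decay} applied to the pattern of $\tau$ gives
\begin{align}
\Pr\big[|\Act(B)|>\ell_0\ \big|\ \tau\big]\le8\lambda J/\epsilon. \label{eq:posterior}
\end{align}

For each user $v$, choose a neighbor $v'$. Suppose that, given $\tau$ and $B$, both $K_v$ and $K_{v'}$ have nonzero expectation. By Lemma~\ref{lem:branch}, they are carried by two webs in $W_B$. They act as $X$ and $Z$ on the output of $v$. By \eqref{eq:conserve}, the two webs anticommute at some arrival of $v$, which is then active. Different users have different arrivals. Hence, given $\tau$ and $B$,
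\begin{align*}
\frac1n\sum_v\big(\langle K_v\rangle+\langle K_{v'}\rangle\big)\le1+\frac{|\Act(B)|}n.
\end{align*}
The left side never exceeds $2$, and its overall expectation is at least $4/3$. Using \eqref{eq:markov} with $a=20$, Lemma~\ref{lem:typical} and \eqref{eq:posterior}, we obtain
\begin{align*}
\frac43\le1+\frac{\ell_0}n+\frac1{10}+2^{-\ell_0}+\frac{8\lambda J}\epsilon.
\end{align*}
For $n\ge500$, this gives $8\lambda J/\epsilon\ge1/6$. Thus $J(q+k+J)\ge\epsilon\log n/(48C)$, which implies \eqref{eq:noise}.
\end{proof}

\section{Achieving the Limits via Random Relay Graphs}
We use two standard facts \cite{hein,oneway}. Measuring a vertex of a graph state in the $Z$ basis deletes it, up to known $Z$ corrections on its neighbors. Measuring all interior vertices of a path graph state in the $X$ basis leaves a Bell pair on its ends, up to known single-qubit Clifford gates.

\subsection{Remote Gates and Pairing Rounds}
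Suppose that a user holds a qubit $x$ and accepts a Bell pair. It applies $\CX$ from $x$ to its Bell half and measures that half in the $Z$ basis. After an $X$ correction, the switch half $m$ is a \emph{copy} of $x$, in the sense that $\ket a_x\mapsto\ket a_x\ket a_m$ for $a\in\{0,1\}$. If $x$ is to be a fresh $\ket+$ qubit, the user's Bell half can itself serve as $x$. The switch \emph{releases} a copy by measuring it in the $X$ basis, followed by a $Z$ correction on $x$.

A one-qubit switch can hold one copy until it receives a second, apply $\CZ$ to the two copies, and release both. This applies $\CZ$ to the two user qubits. In the same way, two users who share a Bell pair can apply a remote $\CZ$ \cite{eisert}. In both cases, Pauli errors on the Bell pairs cause only $Z$ errors on the two qubits involved.

Let $\gamma=10^{-4}$. In a \emph{pairing round} on a set $A$ of even size, every user in $A$ accepts its next arrival. The switch pairs the first user with the second, the third with the fourth, and so on, and it may apply $\CZ$ to each pair. The round stops when $2\lfloor\gamma|A|/2\rfloor$ users remain. Its expected duration is
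\begin{align*}
\sum_{i=2\lfloor\gamma|A|/2\rfloor+1}^{|A|}\frac1i=O(1).
\end{align*}
Its outcome is a uniformly random perfect matching of $A$, in which a uniformly random set of $\lfloor\gamma|A|/2\rfloor$ pairs is \emph{missing}.

\subsection{Routing After the Arrivals}
The next lemma combines the usual expansion bound for random graphs with a pruning argument in the style of \cite{upfal}. We prove it in Appendix~\ref{app:expander}.

\begin{lemma}\label{lem:expander}
Let $H$ be the union of $30$ independent uniform perfect matchings of a set $F$ of even size $N$. With probability $1-o(1)$, the following holds. For every $U\subseteq F$ with $|U|\le N/100$, there is $F'\subseteq F\setminus U$ with $|F'|\ge0.95N$, any two vertices of which are joined in $H[F']$ by a path with at most $7\log N$ vertices.
\end{lemma}

A \emph{request} is a pair of users, called terminals, who want a Bell pair. Let $F$ be a set of $N$ other users, called relays, where $N$ is even. Each relay needs two empty qubits, and each terminal needs one. A \emph{routing round} for a list of disjoint requests proceeds as follows. Step 3 is greedy routing on short paths, as in \cite{kleinberg}.
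\begin{enumerate}
\item Each relay prepares one qubit in $\ket+$. Run $30$ pairing rounds on $F$, applying $\CZ$ to every pair. Let $H$ be the union of the $30$ matchings. Let $U$ consist of the endpoints of all missing or repeated pairs.
\item Run one pairing round on the relays and terminals together. Each terminal uses its Bell half as a fresh $\ket+$ qubit. Apply $\CZ$ whenever a terminal is paired with a relay. We then say that the terminal is \emph{attached} to that relay.
\item Consider the requests in order. A request is \emph{served} if its terminals are attached to two relays that are joined in $H-U$ by a path with at most $7\log N$ vertices. In that case, select a shortest such path, and add its vertices and their neighbors to $U$.
\item Measure the relay qubits on selected paths in the $X$ basis. Measure the other relay qubits, and the Bell halves of unserved terminals, in the $Z$ basis.
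\end{enumerate}

\begin{lemma}\label{lem:round}
There are constants $c_1>0$ and $N_0$ such that the following holds for $N\ge N_0$ and at most $c_1N/\log N$ requests. A routing round uses one switch qubit, takes expected time $O(1)$, and serves each request with probability at least $1/2$. A served request obtains a Bell pair up to a Pauli error. This error is trivial unless one of $O(\log N)$ pairs, determined by the arrival times alone, is depolarized.
\end{lemma}

\begin{proof}
The time and memory bounds hold because there are $31$ pairing rounds. Outside the initial set $U$, the graph prepared on the relays agrees with $H$. Shortest paths are induced, and each selected path avoids the earlier ones and their neighbors. Each terminal has at most one neighbor. The $Z$ measurements therefore leave one separate path for each served request, and the $X$ measurements give the Bell pairs.

Depolarized pairs cause only $Z$ errors on the qubits that they were used to join or copy. These errors have no effect on qubits measured in the $Z$ basis. Each of the $O(\log N)$ qubits on a path is affected by at most $62$ pairs. This proves the claim about errors.

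It remains to bound the probability of service. The missing pairs have at most $30\gamma N$ endpoints, and the expected number of repeated pairs is $O(1)$. With probability $1-o(1)$, we thus have $|U|\le N/200$ initially, and $H$ satisfies Lemma~\ref{lem:expander}. Each served request adds at most $31\cdot7\log N$ vertices to $U$. For small $c_1$, we have $|U|\le N/100$ throughout.

Reveal the matching of Step 2 one terminal at a time, in the order of the requests. When a request is reached, the current set $U$, and a corresponding set $F'$, are determined by what has been revealed. The partner of an unrevealed terminal is uniform among the $(1-o(1))N$ unrevealed users. It therefore lies in $F\setminus F'$ with probability at most $0.06$. Moreover, a given terminal is paired with another terminal with probability $o(1)$, and its pair is missing with probability at most $\gamma$. If none of these events occurs for either terminal, the request is served. This has probability at least $1/2$ for large $N$.
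\end{proof}

We repeat rounds until all requests are served. Suppose that a round accepts up to $r_0\ge1$ requests and serves each with probability at least $1/2$. If $r$ requests are pending, the potential $\sum_{i\le r}1/\min\{i,r_0\}$ decreases by at least $1/2$ in expectation in the next round. Hence $r$ disjoint requests need
\begin{align}
O\big(r/r_0+\log(2r_0)\big) \label{eq:rounds}
\end{align}
rounds in expectation.

\subsection{Distribution with One Switch Qubit}

\begin{theorem}\label{thm:main}
Let $q=1$, and let $G$ have maximum degree at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(a)] For $k=3$, there is an online stabilizer protocol with latency $O(d\log n)$ and quality at least $1-O(d\epsilon\log n)$.
\item[(b)] For $k=2$, there is an online stabilizer protocol with latency $O(d\log^2n)$ and quality at least $1-O(d\epsilon\log n)$.
\item[(c)] For $k=3$ and $\epsilon=0$, users with arbitrary single-qubit gates can run any depth-$D$ circuit of two-qubit gates, on one data qubit per user, in expected time $O(D\log n)$. Moreover, every graph state has an exact online stabilizer protocol with latency $O(n)$.
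\end{enumerate}
The implied constants are absolute. In particular, (a) and (b) are exact when $\epsilon=0$.
\end{theorem}

\begin{proof}
A single remote $\CZ$ can be applied directly, in expected time at most $2$, by waiting for its two users. This settles bounded $n$.

For $k=3$, each user has a data qubit and two further qubits, so it can act as a relay while holding data. Consider a layer of disjoint $\CZ$ gates. In each routing round, take up to $\lfloor c_1N/\log N\rfloor$ pending gates as requests, where $N=2\lfloor n/4\rfloor$, and take $N$ other users as relays. Each served request consumes its Bell pair to apply its gate. By \eqref{eq:rounds}, the layer takes expected time $O(\log n)$. A greedy edge coloring splits $G$ into fewer than $2d$ matchings, which gives the latency in (a).

Every two-qubit gate is a product of a bounded number of $\CZ$ and single-qubit gates. This gives the first claim in (c). Every Clifford unitary is a product of a bounded number of single-qubit Clifford layers and $\CX$ circuits \cite{aaronson}. Every $n$-qubit $\CX$ circuit has an equivalent circuit of depth $O(n/\log n)$ without ancillas \cite{jiang}. Together, these give the second claim in (c).

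For $k=2$, a user with data can be a terminal but not a relay. We therefore create the data qubits in phases. Suppose that $m$ users have no data. Keep $N=2\lfloor m/4\rfloor$ of them as relays, and let the other $m-N$ prepare data qubits in $\ket+$. Then apply all edges of $G$ whose endpoints now both hold data for the first time. These edges split into fewer than $2d$ matchings. Each matching has at most $m-N=O(N)$ edges, so it takes expected time $O(\log N)$ by \eqref{eq:rounds}. After $O(\log n)$ phases, the next value of $N$ would fall below $N_0$. Only $O(1)$ users and $O(d)$ edges then remain, and we apply those edges directly. This gives the latency in (b).

In (a) and (b), the data qubits suffer only $Z$ errors, which commute with all $\CZ$ gates. Thus $K_v$ can be flipped only by an error in one of the at most $d$ gates at $v$. The routes do not depend on the errors. By Lemma~\ref{lem:round}, $K_v$ is flipped with probability $O(d\epsilon\log n)$.
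\end{proof}

\begin{remark}
The second user qubit is necessary. If $k=1$, a user must measure its qubit before accepting another pair. Each $M_v$ in Lemma~\ref{lem:branch} is then an operator on the last accepted half, tensored with single-qubit projections of the other halves. Order the users by their last accepted arrivals. For $\epsilon=0$, the output of a branch has width at most $q$ in this order. Every balanced cut of a bounded-degree expander has rank $\Omega(n)$. An exact protocol for such a target therefore needs $q=\Omega(n)$, whatever its latency.
\end{remark}

\subsection{Constant Noise with Sublinear Switch Memory}
A larger switch can shorten the routes. It prepares small permutation networks and stores them, in encoded form, at the users.

\begin{theorem}\label{thm:constant}
Fix $\delta\in(0,1/2]$, and let $n$ be sufficiently large in terms of $\delta$. With $q=\lfloor n^\delta\rfloor$ and $k=3$, every graph of maximum degree at most $d$ has an online stabilizer protocol with latency $O(d\delta^{-3}\log^3n)$ and quality at least $1-O(d\epsilon/\delta)$.
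\end{theorem}

\begin{proof}
We may assume that $\epsilon$ is below a small absolute constant, since otherwise the quality bound is trivial. We use two known objects.
\begin{itemize}
\item For $b$ a power of two, the Bene\v s graph has $b$ inputs, $b$ outputs, and $O(b\log b)$ vertices and edges. Every bijection from its inputs to its outputs is realized by vertex-disjoint paths \cite{leighton}. We subdivide each edge once, so that any subfamily of these paths is an induced subgraph.
\item There is $\alpha>0$ such that, for all large $m$, some CSS code encodes one qubit into $m$ qubits with distance at least $\alpha m$ \cite{css}. We take $m=\lceil\log n\rceil$. The logical $X$ or $Z$ is measured by measuring all $m$ qubits in that basis and decoding. If each qubit is depolarized with probability $\epsilon$, decoding fails with probability at most $2^m\epsilon^{\alpha m/2}\le\epsilon/n$.
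\end{itemize}

\emph{Boxes.} Let $n^{\delta/2}\le b<2n^{\delta/2}$. To build a \emph{box}, the switch accepts pairs from $b$ input users and $b$ output users. Their Bell halves, called \emph{ports}, are the input and output vertices of a subdivided Bene\v s graph. The switch prepares the other vertices in $\ket+$, applies all $\CZ$ gates using its copies of the ports, and releases the copies. It then encodes each remaining qubit and teleports the physical qubits to arriving helper users, one per helper. This needs $O(b\log^2n)\le q$ qubits and leaves the switch empty.

Later, any set of disjoint input--output pairs of a box can be turned into Bell pairs. We measure the interior vertices of the corresponding paths in the $X$ basis, and all vertices outside these paths in the $Z$ basis. A Pauli error on a port is equivalent to $Z$ errors on that port and its neighbors. Hence it affects only the path that ends at this port, if there is one.

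\emph{One round.} Let $h=\lceil6/\delta\rceil+1$, and choose disjoint sets $V_0,\dots,V_h$ of $Mb$ users each. For $j=1,\dots,h$, build a layer of $M$ boxes with inputs from $V_{j-1}$ and outputs from $V_j$. Each box takes the next $b$ arriving users of $V_{j-1}$, and then of $V_j$, that this layer has not yet used. The resulting $2h$ partitions into groups of size $b$ are independent and uniform.

We choose $Mb=\Theta(n/(h\log^2n))$ so that the sets $V_j$ contain at most $n/2$ users in total and at most $n/4$ of the other users are needed as helpers. Every user holds at most two qubits besides its data. Collecting the ports takes expected time $O(\log n)$ per layer. Each teleportation waits at most $4/n$ on average. The round therefore takes expected time $O(h\log n)$.

\emph{Mixing.} Consider the walk that moves from a box, through a uniformly random output user, to the box of the next layer that has this user as an input. Fix a starting box in layer one. Let $\mu_j$ be the distribution of the walk in layer $j$, and let $e_j=\max_a|\mu_j(a)-1/M|$.

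Given the first $j$ layers, each value of $\mu_{j+1}$ is an average of $b$ samples drawn without replacement. The population has mean $1/M$ and lies within $e_j$ of this mean. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the average deviates by more than $b^{-1/3}e_j$ with probability at most $2\exp(-b^{1/3}/2)$. We take a union bound over layers and pairs of boxes. With probability $1-o(1)$, every starting box has $e_h\le b^{-(h-1)/3}\le1/n$, and hence $\mu_h\ge1/(2M)$ everywhere.

\emph{Routing.} The round accepts up to $Mb/(12h)$ disjoint requests. We choose $V_0$ and $V_h$ to contain their first and second terminals. If the mixing event holds, sample for each request an independent walk conditioned on its first and last boxes. Serve a request if its walk shares no user with another walk. Its $h$ boxes then supply a chain of Bell pairs, which the intermediate users join by entanglement swapping.

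The partitions of $V_0$ and $V_h$ are independent of the other partitions. Condition on those other partitions and on the walk of one request. The end boxes of a second request take any given value with probability at most $(b/(Mb-1))^2\le3/(2M^2)$. Its walk therefore has a law at most three times that of the unconditioned walk from a uniform box. The unconditioned walk passes through a given user with probability at most $1/(Mb)$. Thus the two walks meet with probability at most $3h/(Mb)$, and each request is served with probability at least $3/4-o(1)$.

By \eqref{eq:rounds}, a matching takes $O(h^2\log^2n)$ rounds in expectation. There are fewer than $2d$ matchings, which gives the latency. A served request depends on $2h$ port pairs and at most $n$ decodings. Its Bell pair is therefore wrong with probability at most $(2h+1)\epsilon$. The quality bound follows as in Theorem~\ref{thm:main}.
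\end{proof}

\section{Illustrative Example}
We illustrate a routing round with relays $1,\dots,6$, requests $\{7,8\}$ and $\{9,10\}$, and only two pairing rounds in Step 1.

Suppose that the relays arrive in the orders $(3,1,6,4,2,5)$ and $(1,4,5,6,2,3)$. They then share the graph state of the cycle
\begin{align*}
1-3-2-5-6-4-1.
\end{align*}
Suppose that the order in Step 2 is $(7,1,9,5,4,2,3,8,6,10)$. The terminals $7,8,9,10$ are attached to the relays $1,3,5,6$, respectively. Measuring relays $2$ and $4$ in the $Z$ basis leaves
\begin{align*}
7-1-3-8\qquad\text{and}\qquad9-5-6-10.
\end{align*}
Measuring the other relays in the $X$ basis serves both requests. The terminals arrived in the order $7,9,8,10$, so serving them directly would have required two persistent qubits. The routing round uses one.

\section{Performance Evaluation}
Table~\ref{tab:compare} compares the protocols for a bounded-degree graph without isolated vertices. The protocols in its first row tolerate constant noise because each $K_v$ depends on at most $d+1$ pairs. Our protocols pay for their small switch with more Bell pairs and with two-qubit gates at the users.

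\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Protocol & Switch qubits & User qubits & Latency & Noise\\
\hline
One pair per user \cite{avis,piecemaker,hu} & $\Theta(n)$ & $1$ & $\Theta(\log n)$ & $\Omega(1)$\\
Theorem~\ref{thm:main}(b) & $1$ & $2$ & $O(\log^2n)$ & $\Omega(1/\log n)$\\
Theorem~\ref{thm:main}(a) & $1$ & $3$ & $\Theta(\log n)$ & $\Omega(1/\log n)$\\
Theorem~\ref{thm:constant} & $n^\delta$ & $3$ & $O(\log^3n)$ & $\Omega(\delta)$\\
\hline
\end{tabular}
\caption{Resources for fixed $d$ and $\delta$. The last column is the link noise tolerated at quality $2/3$.}
\label{tab:compare}
\end{table}

Theorems~\ref{thm:latency} and~\ref{thm:main} determine the order of the optimal latency.

\begin{corollary}
Fix $q\ge1$, $k\ge3$ and $a>0$, and consider exact stabilizer protocols with $\epsilon=0$. For $1\le d\le n^{1-a}$, the optimal worst-case latency over graphs of maximum degree at most $d$ is $\Theta(d\log n)$. Over all graphs, it is $\Theta(n)$.
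\end{corollary}

Theorems~\ref{thm:noise}, \ref{thm:main} and~\ref{thm:constant} give the corresponding picture under noise.

\begin{corollary}
Consider any sequence of bounded-degree targets without isolated vertices, and stabilizer protocols of quality at least $2/3$.
\begin{enumerate}
\item Fix $q\ge1$ and $k\ge2$. Polylogarithmic latency is achievable if $\epsilon\le c'/\log n$, where $c'>0$ depends only on the degree bound. It is not achievable if $\epsilon\log n/(\log\log n)^2\to\infty$. For fixed $\epsilon>0$, the latency is $2^{\Omega(\sqrt{\log n})}$.
\item Fix $k\ge3$ and a sufficiently small $\epsilon>0$. Polylogarithmic latency requires $q=\Omega(\log n/\log\log n)$, and it is achievable with $q=n^{O(\epsilon)}$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
The cut-rank memory requirement disappears when users have a second qubit and links can be reused. With three qubits per user and noiseless links, a one-qubit switch distributes bounded-degree graph states without isolated vertices as fast as an unlimited switch, up to a constant factor. Link noise restores a need for memory. For these targets and constant memories, stabilizer protocols of polylogarithmic latency tolerate noise of order $1/\log n$, and no purification or coding improves this by more than a factor $O((\log\log n)^2)$.

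Our converses cover stabilizer protocols only. Our protocols assume noiseless memories and gates, and their constants are large. At constant noise, the required switch memory is located only between $\log n/\log\log n$ and $n^{O(\epsilon)}$. We also do not know whether two qubits per user permit latency $O(\log n)$.

\appendix
\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
Every stabilizer state is a graph state up to single-qubit Clifford gates \cite{nest}. Modulo signs, these gates have $6^\ell$ choices. By the cut-rank formula \cite{hein}, it remains to count the graphs on $[\ell]$ for which each matrix $\Gamma_i=\Gamma[[i],[\ell]\setminus[i]]$ has rank at most $w$.

Choose sets $I_i\subseteq I_{i-1}\cup\{i\}$, with $I_0=\emptyset$, that index row bases of $\Gamma_i$. This is possible because the rows in $I_{i-1}\cup\{i\}$ span all rows of $\Gamma_i$. Consecutive ranks differ by at most one, so at most two indices are dropped at each step. At step $i$, record the adjacencies between $i$ and $I_{i-1}$, the subset $I_i$, and the expansions of the dropped rows in the new basis. This takes at most $w+(w+1)+2w\le5w$ bits.

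By induction, the earlier records give the expansion of every row of $\Gamma_{i-1}$ in the basis $I_{i-1}$. The record of step $i$ then gives all adjacencies between $i$ and $[i-1]$, and all expansions for $\Gamma_i$. The records thus determine the graph. The total count is at most $(6\cdot2^{5w})^\ell\le2^{8w\ell}$. \qed

\section{Proof of Lemma~\ref{lem:expander}}\label{app:expander}
Let $\partial S$ be the set of neighbors of $S$ outside $S$. We first show that, with probability $1-o(1)$,
\begin{align}
|\partial S|>|S|/2\qquad\text{whenever }1\le|S|\le N/2. \label{eq:expand}
\end{align}
If a set $S$ of size $s$ fails, all $30$ matchings map it into a common superset of size $t=\lfloor3s/2\rfloor\le3N/4$. Reveal the partners of the vertices of $S$ in one matching. There are at least $s/2\ge t/3$ steps, and each stays in the superset with conditional probability at most $t/N$. The failure probability is therefore at most
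\begin{align*}
\sum_{1\le t\le3N/4}\binom Nt2^t\Big(\frac tN\Big)^{10t}\le\sum_{1\le t\le3N/4}\Big(2e\Big(\frac tN\Big)^9\Big)^t.
\end{align*}
Each term is at most $2^{-t}$ and tends to zero for fixed $t$. Hence the sum is $o(1)$.

Assume \eqref{eq:expand}, and let $|U|\le N/100$. Let $Y\subseteq F\setminus U$ be maximal subject to $|Y|\le N/2$ and $|\partial Y\setminus U|\le|Y|/4$. By \eqref{eq:expand}, $|Y|\le4|U|$. Thus $F'=F\setminus(U\cup Y)$ has at least $0.95N$ vertices. Every nonempty $S\subseteq F'$ with $|S|\le0.46N$ satisfies $|\partial S\cap F'|>|S|/4$, since otherwise it could be added to $Y$.

Balls in $H[F']$ therefore grow by a factor of at least $5/4$ per step until their size exceeds $0.46N$. One more step, applied to a subset of size $\lfloor0.46N\rfloor$, takes them above $N/2$. Any two such balls intersect. The resulting paths have at most $2\log_{5/4}N+O(1)\le7\log N$ vertices for large $N$. \qed

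\end{document}
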